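# Spurious Global Minimizers in a Divergence-Free Finite Element Discretization of Convection-Cooling Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou proved local first-order convergence of an exactly divergence-free finite element method for a convection-cooling control problem, with the diffusivity $\kappa$ and the regularization parameter $\gamma$ fixed. We show that the global minimizers of this method do not converge uniformly in $\kappa$. We work on the unit square, with sufficiently fine uniform criss-cross meshes and a $C^3$ heat source of nonzero mean. For fixed $\gamma$ and $\kappa\to0$, the true optimal cost grows at least like $\kappa^{-2/7}$, while the discrete optimal cost on a fixed mesh stays bounded. In this limit the latter lies between constant multiples of $h^{-1/4}|\log h|^{-2}$ and $h^{-a}$, for any $a>1/2$. The relative error of a global discrete minimizer can stay below a fixed number smaller than one only if $h=O(\kappa^{8/21})$. For uniform heating, $h=O(\kappa^\theta)$ is necessary for every $\theta<16/35$. The proof constructs exact discrete states in which a checkerboard mode carries heat across the streamlines of a branching flow. We do not claim that the exponents are optimal.

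**Key words.** bilinear optimal control, convection-cooling, divergence-free finite elements, spurious minimizers, lower bounds

**MSC codes.** 49M25, 65N30, 65N15, 35B25

## 1. Introduction

When a discretized differential equation constrains an optimization problem, the optimizer can exploit any mechanism that the discretization admits, whether physical or not. A familiar instance occurs in topology optimization, where Díaz and Sigmund [4] traced checkerboard layouts to their artificially high discrete stiffness. We establish a similar effect in the control of heat transfer by an incompressible flow.

On $\Omega=(0,1)^2$ we consider the problem
$$
\begin{aligned}
&\min_{\boldsymbol v\in[H_0^1(\Omega)]^2,\ \nabla\cdot\boldsymbol v=0}\quad \frac12\|T-\langle T\rangle\|_0^2+\frac\gamma2\|\nabla\boldsymbol v\|_0^2,\\
&\text{subject to}\quad-\kappa\Delta T+\boldsymbol v\cdot\nabla T=f\ \text{ in }\Omega,\qquad T=0\ \text{ on }\partial\Omega,
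\end{aligned}\tag{1.1}
$$
where $\langle T\rangle$ is the mean of $T$. After rescaling, the problem depends on $\kappa$ and $\gamma$ only through
$$\varepsilon:=\gamma^{1/4}\kappa .$$

He, Hu, and Mu [6] established existence and optimality conditions for (1.1). Wang and Zhou [12] discretized it with continuous $P_1$ temperatures and the pointwise divergence-free $P_1^c\oplus RT_0$ velocities of Li and Rui [8]. They proved that a local minimizer satisfying a second-order condition is approximated to order $h$ by a discrete local minimizer. Their mesh threshold comes from a compactness argument at fixed $\kappa$ and $\gamma$, and they leave the convection-dominated case open. We ask whether convergence can hold uniformly in $\varepsilon$ for the global minimizers of the discrete problem.

Limits on stirring have mostly been studied at the continuous level. The multiplier method of Thiffeault, Doering, and Gibbon [9] bounds the standard deviation of $T$ below by a multiple of $(\kappa+\|\boldsymbol v\|_0)^{-1}$. Tobasco [10] and Blöss Braga and Fantuzzi [2] bounded $\|\nabla T\|_0^2$ in domains with a cold boundary. We borrow three ideas from earlier work. Trial functions built from the stream function appear in Fannjiang and Papanicolaou [5]; see also Iyer, Novikov, Ryzhik, and Zlatoš [7] on the role of closed streamlines. Convection rolls that refine toward a wall were used by Tobasco and Doering [11] and in [10]. The study of discrete convection through the invariants it retains goes back to Arakawa [1]. We know of no earlier result that separates the continuous and discrete optimal values of (1.1).

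There are two difficulties. First, the bound in [9] gives only a cost of order $\gamma^{1/2}$, which does not distinguish the two problems. Second, on our meshes the discrete convection matrix is skew-symmetric of odd order. It is therefore singular for every control, and stability cannot keep the discrete state bounded as $\kappa\to0$. We instead prescribe the temperature and solve for the velocity.

Let $j^*$ and $j_h^*$ be the continuous and discrete optimal values. Assume that $\varepsilon\le1$ and $\int_\Omega f\ne0$. In (2)–(4) below, assume also that $f\in C^3(\overline\Omega)$ and that the mesh is a uniform criss-cross mesh, with $h$ below a threshold independent of $\kappa$ and $\gamma$. Our results are the following.

1. **Growth of the true cost.** For $f\in L^2(\Omega)$, possibly changing sign, $j^*\ge c\gamma^{1/2}\varepsilon^{-2/7}$ (Corollary 2.3).

2. **Saturation of the discrete cost.** For each $a>1/2$ (Theorem 3.8),
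$$
\frac{c\min\{\varepsilon^{-2/7},h^{-1/4}\}}{|\log h|^{2}}\le\frac{j_h^*}{\gamma^{1/2}}\le C\Big(h^{-a}+\varepsilon^2h^{-4-2a}+\|f-\langle f\rangle\|_0^2\,\varepsilon^2h^{-6}\Big).
$$

3. **A necessary mesh condition.** A global discrete minimizer can have relative error at most $e_0<1$, in the norm defined by the cost, only if $h\le C\varepsilon^{8/21}$. For constant $f$, the exponent can be any number below $16/35$ (Corollary 3.10).

4. **Unphysical optimal states.** On a fixed mesh, as $\varepsilon\to0$, the computed variance is a vanishing fraction of the variance that the computed flow really produces. If $f>0$, the computed temperature also becomes as negative as it is positive in the $f$-weighted mean (Theorem 3.9 and Corollary 3.11).

These results do not contradict the local theorem of [12]. They show that, on meshes violating the condition in (3), an accurate discrete local minimizer cannot be a global one.

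Section 2 treats the continuous problem. Section 3 contains the discrete construction and the error bounds. Section 4 gives examples.

## 2. The continuous optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2(\Omega)$ inner product and norm, $\|w\|_1:=\|\nabla w\|_0$, and $|w|_2$ for the $H^2$ seminorm. We set
$$
D\phi:=\phi-\langle\phi\rangle,\qquad c(\boldsymbol v;T,\phi):=(\boldsymbol v\cdot\nabla T,\phi),\qquad \operatorname{curl}\psi:=(\partial_y\psi,-\partial_x\psi),
$$
and denote the control space in (1.1) by $\boldsymbol Z$. Constants, including those implied by $\lesssim$ and $O(\cdot)$, may depend on $f$. They do not depend on $h$, $\kappa$, $\gamma$, or the control.

By a *flow* we mean a field $\boldsymbol v=\operatorname{curl}\psi\in[L^4(\Omega)]^2$ with $\psi\in H_0^1(\Omega)$. For a flow, $c(\boldsymbol v;\cdot,\cdot)$ is bounded and skew-symmetric on $H_0^1(\Omega)$. Hence there is a unique state $T=S(\boldsymbol v)\in H_0^1(\Omega)$ with
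$$
\kappa(\nabla T,\nabla\phi)+c(\boldsymbol v;T,\phi)=(f,\phi)\qquad\forall\phi\in H_0^1(\Omega).\tag{2.1}
$$
To cover nonconforming velocities as well, we measure a flow by the total variation of its vorticity,
$$
\|\boldsymbol v\|_*:=\sup\{(\boldsymbol v,\operatorname{curl}\phi):\phi\in H_0^1(\Omega),\ |\phi|\le1\}.
$$
Every $\boldsymbol v\in\boldsymbol Z$ is a flow, and integration by parts gives $\|\boldsymbol v\|_*\lesssim\|\boldsymbol v\|_1$. Taking for $\phi$ the truncation of $\psi/s$ at $\pm1$, we obtain
$$
\int_{\{|\psi|<s\}}|\boldsymbol v|^2\le s\|\boldsymbol v\|_*\qquad\forall s>0.\tag{2.2}
$$

**Lemma 2.1.** *If $\kappa=1$ and $f\in L^2(\Omega)$, the state of every flow satisfies $\|T\|_1^3\lesssim\|DT\|_0$.*

*Proof.* The trace of $DT$ is the constant $-\langle T\rangle$. The trace inequality $\|u\|_{L^2(\partial\Omega)}^2\lesssim\|u\|_0\|u\|_{H^1}$ and Poincaré's inequality therefore give $\langle T\rangle^2\lesssim\|DT\|_0\|T\|_1$. Testing (2.1) with $T$ yields
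$$
\|T\|_1^2=(f,T)\lesssim|\langle T\rangle|+\|DT\|_0\lesssim\big(\|DT\|_0\|T\|_1\big)^{1/2}.\qquad\square
$$

**Theorem 2.2 (Variance bound).** *Let $f\in L^2(\Omega)$ with $\int_\Omega f\neq0$. Every flow satisfies*
$$
\|DS(\boldsymbol v)\|_0\gtrsim\kappa^{-1/4}(\kappa+\|\boldsymbol v\|_*)^{-3/4}.\tag{2.3}
$$

*Proof.* Replacing $(T,\boldsymbol v)$ by $(\kappa T,\boldsymbol v/\kappa)$, we may assume $\kappa=1$. We set $\sigma=\|DT\|_0>0$ and $P=\|\boldsymbol v\|_*$.

Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on a square $\Omega'$ such that $\int_{\Omega\setminus\Omega'}|f|\le\frac12|\int_\Omega f|$. For $s>0$, define
$$
\phi=\eta+(1-\eta)\min\{|\psi|/s,1\}\in H_0^1(\Omega).
$$
Then $|(f,\phi)|\ge\frac12|\int_\Omega f|$. Since $\boldsymbol v\cdot\nabla\psi=0$, we have $\boldsymbol v\cdot\nabla\phi=(1-|\psi|/s)_+\,\boldsymbol v\cdot\nabla\eta$. By (2.2),
$$
\|\phi\|_1\lesssim1+(P/s)^{1/2},\qquad\|\boldsymbol v\cdot\nabla\phi\|_0\lesssim(sP)^{1/2}.
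$$
Equation (2.1) reads $(f,\phi)=(\nabla T,\nabla\phi)-(DT,\boldsymbol v\cdot\nabla\phi)$. We choose $s=\|T\|_1/\sigma$ and use Lemma 2.1 to obtain
$$
1\lesssim\|T\|_1+(\|T\|_1\sigma P)^{1/2}\lesssim\sigma^{1/3}+(\sigma^{4/3}P)^{1/2}.
$$
Thus $\sigma\gtrsim(1+P)^{-3/4}$. $\square$

**Corollary 2.3.** *Under the assumptions of Theorem 2.2, and for $\varepsilon\le1$, every flow satisfies*
$$
\|DS(\boldsymbol v)\|_0^2+\gamma\|\boldsymbol v\|_*^2\gtrsim\gamma^{1/2}\varepsilon^{-2/7}.
$$
*In particular, $j^*\gtrsim\gamma^{1/2}\varepsilon^{-2/7}$.*

*Proof.* Let $P=\|\boldsymbol v\|_*$. If $P\le\kappa$, the first term is at least a multiple of $\kappa^{-2}=\gamma^{1/2}\varepsilon^{-2}$. Otherwise the sum is at least a multiple of
$$
\kappa^{-1/2}P^{-3/2}+\gamma P^2\ge(\kappa^{-1/2}P^{-3/2})^{4/7}(\gamma P^2)^{3/7}=\gamma^{1/2}\varepsilon^{-2/7}.\qquad\square
$$

*Remark 2.4.* The hypothesis $\int_\Omega f\ne0$ cannot be dropped. Suppose $f=\boldsymbol v_0\cdot\nabla T_0$, with $\boldsymbol v_0\in\boldsymbol Z$ and $T_0$ smooth and compactly supported. The energy estimate gives $\|S(\boldsymbol v_0/\sigma)-\sigma T_0\|_1\le\sigma\|T_0\|_1$. The choice $\sigma=\gamma^{1/4}$ then shows that $j^*\lesssim\gamma^{1/2}$ for all $\kappa$.

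## 3. Finite element discretization and error analysis

Throughout this section, $f\in C^3(\overline\Omega)$ and $\int_\Omega f\ne0$. We divide $\Omega$ into squares $Q$ of side $h=1/n$ and cut each square along both diagonals. The nodes are the *grid nodes* $(ih,jh)$ and the *centres* of the squares. A square is *inner* if it does not touch $\partial\Omega$.

Let $S_h\subset H_0^1(\Omega)$ be the continuous piecewise linear space, with nodal basis $\lambda_z$ and interpolant $I_h$. Let $RT_{0,h}^0$ be the lowest-order Raviart–Thomas space with zero normal trace. As in [12], $\boldsymbol Z_h$ consists of the pointwise divergence-free fields in $[S_h]^2\oplus RT_{0,h}^0$. For $\boldsymbol v=\boldsymbol v^1+\boldsymbol v^R\in[H_0^1(\Omega)]^2\oplus RT_{0,h}^0$ we set
$$
\|\boldsymbol v\|_{V,h}^2:=\|\boldsymbol v^1\|_1^2+a_R(\boldsymbol v^R,\boldsymbol v^R),
$$
where $a_R$ is any symmetric bilinear form with
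$$
c_Rh^{-2}\|\boldsymbol r\|_0^2\le a_R(\boldsymbol r,\boldsymbol r)\le C_Rh^{-2}\|\boldsymbol r\|_0^2\qquad\forall\boldsymbol r\in RT_{0,h}^0 .\tag{3.1}
$$
Both forms used in [12] satisfy (3.1). From now on, constants may depend on $c_R$ and $C_R$.

The divergence-preserving interpolant of [8, Lemma 4], also used in [12], maps $\boldsymbol v\in\boldsymbol Z\cap[H^2(\Omega)]^2$ to $\Pi_h\boldsymbol v\in\boldsymbol Z_h$, with
$$
\|\boldsymbol v-\Pi_h\boldsymbol v\|_0+h\|\boldsymbol v-\Pi_h\boldsymbol v\|_{V,h}\lesssim h^2|\boldsymbol v|_2 .\tag{3.2}
$$

### 3.1. The discrete problem

For $\boldsymbol v_h\in\boldsymbol Z_h$, the discrete state $T_h=\mathcal S_h(\boldsymbol v_h)\in S_h$ is the unique solution of
$$
\kappa(\nabla T_h,\nabla\phi)+c(\boldsymbol v_h;T_h,\phi)=(f,\phi)\qquad\forall\phi\in S_h.\tag{3.3}
$$
The discrete problem of [12] is
$$
j_h^*:=\min_{\boldsymbol v_h\in\boldsymbol Z_h}\ \frac12\|D\mathcal S_h(\boldsymbol v_h)\|_0^2+\frac\gamma2\|\boldsymbol v_h\|_{V,h}^2 .\tag{3.4}
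$$
The minimum is attained because the functional is continuous and coercive.

Each $\boldsymbol v_h\in\boldsymbol Z_h$ is a flow. Its Raviart–Thomas part has no vorticity inside the triangles. Elementwise integration by parts and an inverse estimate therefore give
$$
\|\boldsymbol v_h\|_*\lesssim\|\boldsymbol v_h^1\|_1+h^{-1}\|\boldsymbol v_h^R\|_{L^1}\lesssim\|\boldsymbol v_h\|_{V,h}.\tag{3.5}
$$
Thus Corollary 2.3 applies to the true states of discrete controls. The failure proved below originates in the state equation (3.3).

### 3.2. Some auxiliary results

Fix an integer $N\ge1$. Constants may depend on $N$, and $h$ is assumed small in terms of $N$. We set
$$
\varrho=h^{1/(2N+1)},\quad b=\varrho^N,\quad\delta_k=\varrho^{2k}\ \ (0\le k\le N),\quad\xi_k=\varrho^{-N-k}\ \ (1\le k\le N).
$$
For $1\le k\le N$, these parameters satisfy
$$
\xi_k^{-1}\delta_k^{-1/2}=h\xi_k\delta_{k-1}^{1/2}=\delta_N^{1/2}=b\ge h^{1/2},\qquad\max\{b^{-1},\delta_k^{-1}\}\le\xi_k\le\varrho/h.\tag{3.6}
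$$

We first prescribe the shape of the temperature. Extend the mesh to $\mathbb R^2$ and define three piecewise linear functions on it.

- $X=\sum_{k=1}^NX_k$, where $X_k(x)$ interpolates $\cos\xi_kx$ linearly between the points $ih$.
- $A(x)$ interpolates the values $A(ih)=(-1)^i$ in the same way.
- $Y(x,y)$ equals $(N+3)(-1)^{i+j}$ at $(ih,jh)$ and vanishes at the centres.

For a parameter $t\in[-1,1]$, we set
$$\widetilde\Theta=t+X+A+Y .$$
Let $\Theta\in S_h$ agree with $\widetilde\Theta$ at the interior grid nodes and at the centres of the inner squares, and let $\Theta=1$ at the remaining centres. Then $\Theta=\widetilde\Theta$ on $[h,1-h]^2$, and $|\Theta|+h|\nabla\Theta|\lesssim1$. All estimates in this subsection are uniform in $t$.

The function $X$ is bounded by $N$ and varies by at most $N\varrho$ over a square. This gives two properties.

**(P1)** The values of $\Theta$ at the endpoints of any side of a square not contained in $\partial\Omega$ differ by at least $1$.

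**(P2)** If an inner square has centre $m$ and corners $z_1,\dots,z_4$ in counterclockwise order, then $\tau_i:=\Theta(z_i)-\Theta(m)$ satisfies $|\tau_i|\ge1$ and $|\tau_i-\tau_{i+2}|\ge1$. Indices are taken modulo $4$.

For $\phi\in S_h$ and a triangle $K$, we define
$$
\omega_K:=\int_K(\partial_x\Theta\,\partial_y\phi-\partial_y\Theta\,\partial_x\phi),\qquad|\phi|_\Theta^2:=\sum_K\omega_K^2 .
$$
The vector $\omega_Q\in\mathbb R^4$ collects the four values in a square $Q$. On the triangle $(m,z_i,z_{i+1})$,
$$
2\omega_i=\tau_iu_{i+1}-\tau_{i+1}u_i,\qquad u_i:=\phi(z_i)-\phi(m).\tag{3.7}
$$
The next lemma says that $\phi$ is locally almost an affine function of $\Theta$.

**Lemma 3.1.** *For each $\phi\in S_h$ there are Lipschitz functions $\alpha\in H_0^1(\Omega)$, $\beta\in H^1(\Omega)$ and numbers $d_Q$ such that*
$$
|\phi(z)-\alpha(z')-\beta(z')\Theta(z)|\le d_Q\qquad\forall z,z'\in Q,\tag{3.8}
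$$
$$
\|\nabla\alpha\|_0+\|\nabla\beta\|_0+\Big(\sum_Qd_Q^2\Big)^{1/2}\lesssim|\phi|_\Theta .
$$

*Proof.* We first find constants $\alpha_Q,\beta_Q$ with $|\phi-\alpha_Q-\beta_Q\Theta|\lesssim|\omega_Q|$ on $Q$. On an inner square, (3.7) gives
$$
\frac{u_{i+1}}{\tau_{i+1}}-\frac{u_i}{\tau_i}=\frac{2\omega_i}{\tau_i\tau_{i+1}}.\tag{3.9}
$$
By (P2), we may take $\beta_Q=u_1/\tau_1$ and $\alpha_Q=\phi(m)-\beta_Q\Theta(m)$.

On any other square we take $\alpha_Q=0$ and $\beta_Q=\phi(m)$. Each interior corner $z$ of such a square forms a triangle $K$ with $m$ and a boundary node. Since $\Theta(m)=1$, we have $|\phi(z)-\beta_Q\Theta(z)|=2|\omega_K|$.

Suppose $Q$ and $Q'$ share a side. Comparing the two approximations at its endpoints and using (P1), we obtain
$$|\alpha_Q-\alpha_{Q'}|+|\beta_Q-\beta_{Q'}|\lesssim|\omega_Q|+|\omega_{Q'}|.$$
Define $\alpha$ and $\beta$ at each grid node by averaging over the adjacent squares, and interpolate bilinearly. Then $\alpha=0$ on $\partial\Omega$, and on $Q$ we have
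$$
|\alpha-\alpha_Q|+|\beta-\beta_Q|+h|\nabla\alpha|+h|\nabla\beta|\lesssim\sum_{Q'\text{ touching }Q}|\omega_{Q'}|.
$$
We take $d_Q$ to be a fixed multiple of the last sum. $\square$

Subtracting $s\Theta$ from $\phi$ leaves $|\phi|_\Theta$ and $\alpha$ unchanged and replaces $\beta$ by $\beta-s$. We call $\phi$ *normalized* if $|\phi|_\Theta\le1$ and $\int_\Omega\beta=0$. In that case,
$$
\|\alpha\|_{H^1}+\|\beta\|_{H^1}\lesssim1,\qquad\|\phi-\alpha-\beta\Theta\|_0\lesssim h.\tag{3.10}
$$

We next show that velocities supported in single squares can cancel any residual that vanishes on $\Theta$. This has no continuous analogue, since $c(\boldsymbol v;T,G(T))=0$ for every Lipschitz function $G$ with $G(0)=0$.

**Lemma 3.2 (Exact correction).** *Let $r$ be a linear functional on $S_h$ with $|r(\phi)|\le M|\phi|_\Theta$ for all $\phi$. Then there is $\boldsymbol u\in\boldsymbol Z_h$ with*
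$$c(\boldsymbol u;\Theta,\phi)=r(\phi)\quad\forall\phi\in S_h,\qquad\|\boldsymbol u\|_{V,h}\lesssim M/h.$$

*Proof.* Let $m$ be the centre of $Q$, let $\ell$ be affine, and set $\psi=\lambda_m\ell$. Then
$$
\operatorname{curl}\psi=2\lambda_m\operatorname{curl}\ell+(\ell\operatorname{curl}\lambda_m-\lambda_m\operatorname{curl}\ell).
$$
The first term lies in $[S_h]^2$. The second is a Raviart–Thomas field on each triangle, and it lies in $H_0(\operatorname{div};\Omega)$ because the other two terms do. Hence $\operatorname{curl}\psi\in\boldsymbol Z_h$.

The mean of $\psi$ over the $i$th triangle of $Q$ is
$$
\bar\psi_i=\tfrac13\ell(m)+\tfrac1{12}\nabla\ell\cdot(z_i+z_{i+1}-2m).
$$
As $\ell$ varies, $\bar\psi$ ranges bijectively over the orthogonal complement of $\boldsymbol e=(1,-1,1,-1)$. Scaling and integration by parts give
$$
\|\operatorname{curl}\psi\|_{V,h}\lesssim h^{-1}|\bar\psi|,\qquad c(\operatorname{curl}\psi;\Theta,\phi)=-\bar\psi\cdot\omega_Q .\tag{3.11}
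$$

The vector $\omega_Q$ satisfies a relation $\boldsymbol g\cdot\omega_Q=0$ with $|\boldsymbol g|\lesssim1$ and $|\boldsymbol g\cdot\boldsymbol e|\gtrsim1$. On an inner square, summing (3.9) gives this with $g_i=(\tau_i\tau_{i+1})^{-1}$, because (P2) implies
$$
|\boldsymbol g\cdot\boldsymbol e|=|\tau_1^{-1}-\tau_3^{-1}|\,|\tau_2^{-1}-\tau_4^{-1}|\gtrsim1.
$$
On any other square, $\omega_K=0$ for a triangle with a side on $\partial\Omega$, so $\boldsymbol g$ may be a coordinate vector.

It follows that $|\omega_Q|\lesssim|\omega_Q^\perp|$, where $\omega_Q^\perp$ is the projection of $\omega_Q$ onto $\boldsymbol e^\perp$. We choose $\bar\psi=-\omega_Q^\perp$ in every square and sum (3.11) to obtain
$$
\sup_{\boldsymbol0\ne\boldsymbol w\in\boldsymbol Z_h}\frac{c(\boldsymbol w;\Theta,\phi)}{\|\boldsymbol w\|_{V,h}}\gtrsim h|\phi|_\Theta .
$$
Let $L\phi\in\boldsymbol Z_h$ be the Riesz representative of $c(\cdot;\Theta,\phi)$. The functional $L\phi\mapsto r(\phi)$ is well defined on $L(S_h)$ and has norm $O(M/h)$. Its Riesz representative is the required $\boldsymbol u$. $\square$

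Applied directly to the source, this correction would require a velocity of norm $O(h^{-1})$. We reduce the norm to $O(b/h)$ by letting smooth rolls do the long-range transport. Their analysis needs an averaging lemma.

A *wave of frequency $\xi$*, where $|\xi|h\le1$, is a bounded complex function with
$$p(x+h,y)=\pm e^{\mathrm i\xi h}p(x,y).$$
We call it *even* for the sign $+$ and *odd* for the sign $-$. An even wave has the form $e^{\mathrm i\xi x}q$, with $q$ being $h$-periodic in $x$. Its *principal part* is $e^{\mathrm i\xi x}\bar q(y)$, where $\bar q$ is the mean over a period. The principal part of an odd wave is zero.

A *wave sum* is a sum of $O(1)$ waves of size $O(1)$, and its principal part is taken term by term. Under multiplication, frequencies add and signs multiply. All frequencies below have modulus at most $5\xi_N\le1/h$. The *primitive* of $p$ always means $\int_0^xp(x',y)\,dx'$. For $g\in C^1(\overline\Omega)$, we set
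$$
[g]:=\sup_x\|g(x,\cdot)\|_{L^2(0,1)}+\int_0^1\|\partial_xg(x,\cdot)\|_{L^2(0,1)}\,dx .
$$

**Lemma 3.3.** *(i) A wave sum minus its principal part has primitive $O(h)$.*

*(ii) If $p$ is bounded and its primitive is bounded by $\ell$ on $\Omega$, then for all $u\in H^1(\Omega)$,*
$$
\int_\Omega|\partial_xg|\,|u|\lesssim[g]\,\|u\|_{H^1},\qquad\Big|\int_\Omega gpu\Big|\lesssim\ell\,[g]\,\|u\|_{H^1}.
$$

*Proof.* (i) The integrals of a wave over consecutive intervals of length $h$ form a geometric sequence. For an odd wave, the terms are $O(h)$ and the ratio $-e^{\mathrm i\xi h}$ stays away from $1$. For $e^{\mathrm i\xi x}(q-\bar q)$, the terms are $O(|\xi|h^2)$ and $|1-e^{\mathrm i\xi h}|\ge|\xi|h/2$. In both cases the partial sums are $O(h)$, as is the integral over an incomplete interval.

(ii) The trace estimate $\sup_x\|u(x,\cdot)\|_{L^2(0,1)}\lesssim\|u\|_{H^1}$ gives the first bound. The second follows from it after integration by parts in $x$. $\square$

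The following profiles carry unit flux of $\widetilde\Theta$ and no flux of $\widetilde\Theta^2$.

**Lemma 3.4.** *For $1\le k\le N$ there is a real trigonometric polynomial $w_k(x)$ such that the primitives of $w_k\widetilde\Theta-1$ and $w_k\widetilde\Theta^2$ are $O(\xi_k^{-1})$. It has $O(1)$ terms, bounded coefficients, and frequencies of modulus in $[\xi_k,3\xi_k]$.*

*Proof.* We have $X_l=\operatorname{Re}(e^{\mathrm i\xi_lx}q_l)$, where $q_l$ is $h$-periodic, $q_l=1+O(\varrho^2)$, and $q_l(-x)=\overline{q_l(x)}$. The means $\mu_l$ of $q_l$ and $\mu_l'$ of $q_l^2$ are therefore real and equal to $1+O(\varrho^2)$.

The function $A+Y$ is an odd wave of frequency zero. Hence the principal parts of $\widetilde\Theta$ and $\widetilde\Theta^2$ are
$$
t+\sum_l\mu_l\cos\xi_lx\qquad\text{and}\qquad R_0(y)+\sum_l\Big(\tfrac12\mu_l'\cos2\xi_lx+\operatorname{Re}\big(e^{\mathrm i\xi_lx}R_l(x)\big)\Big).
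$$
Here $R_0$ is bounded. For $l\ge1$, $R_l$ is the principal part of $2q_l(t+\sum_{i<l}X_i)$, so its frequencies lie in $\{0,\pm\xi_1,\dots,\pm\xi_{l-1}\}$. We define
$$
w_k=\frac2{\mu_k}\cos\xi_kx-\frac{4\operatorname{Re}R_k(x)}{\mu_k\mu_k'}\cos2\xi_kx .
$$
Multiply the two principal parts by $w_k$ and collect the terms whose frequency has modulus below $\xi_k/2$. Since $\xi_{l-1}=\varrho\xi_l$ and $\varrho$ is small, these terms sum to $1$ in the first product. In the second product they sum to
$$\mu_k^{-1}\operatorname{Re}R_k-\mu_k^{-1}\operatorname{Re}R_k=0.$$
Every other term has primitive $O(\xi_k^{-1})$. Lemma 3.3(i) completes the proof. $\square$

**Lemma 3.5 (Branching rolls).** *There is $\boldsymbol u_0\in\boldsymbol Z_h$ with $\|\boldsymbol u_0\|_{V,h}\lesssim b/h$ such that, for all normalized $\phi$,*
$$c(\boldsymbol u_0;\Theta,\phi)=(f,\alpha)+O(b).$$

*Proof. Step 1: the flow.* Let $\chi(x)$ and $\chi_k(y)$, $1\le k\le N$, be standard smooth cutoffs. They vanish within distance $b$ and $\delta_k$ of $\{0,1\}$, respectively, and equal one beyond twice that distance. Put $\chi_0=0$. Let $W_k$ be the trigonometric polynomial without constant term that satisfies $W_k'=w_k$. We define
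$$
F=\int_0^yf(x,y')\,dy',\qquad G_k=\chi\,(\chi_k-\chi_{k-1})F,\qquad\boldsymbol v=(v_1,v_2)=-\operatorname{curl}\sum_{k=1}^NG_kW_k .
$$
The support of $\chi_k-\chi_{k-1}$ has length $O(\delta_{k-1})$. Using (3.6), we find
$$
[\partial_yG_k]\lesssim\delta_k^{-1/2},\qquad[\partial_x^iG_k]\lesssim\xi_k^i\delta_{k-1}^{1/2}\quad(i=0,1,2).\tag{3.12}
$$
Derivatives of $G_kW_k$ of order $i\le3$ are $O(\xi_k^{i-1})$. Since $v_1=-\sum_k\partial_yG_k\,W_k$, it follows that
$$
\|v_1\|_0+h\|\boldsymbol v\|_1+h^2|\boldsymbol v|_2\lesssim b.\tag{3.13}
$$
The support of $\boldsymbol v$ has distance at least $\delta_N\ge2h$ from $\partial\Omega$. Thus $\Theta=\widetilde\Theta$ wherever $\boldsymbol v$ enters below.

We set $\boldsymbol u_0=\Pi_h\boldsymbol v$. By (3.2), $\|\boldsymbol u_0\|_{V,h}\lesssim b/h$, and the flow $\boldsymbol d=\boldsymbol v-\boldsymbol u_0$ satisfies $\|\boldsymbol d\|_0\lesssim b$. Using (3.10) and integrating by parts, we obtain
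$$
c(\boldsymbol d;\Theta,\phi)=-\int_\Omega\boldsymbol d\cdot\big(\Theta\nabla\alpha+\tfrac12\Theta^2\nabla\beta\big)+O(\|\boldsymbol d\|_0)=O(b).
$$
It remains to evaluate
$$c(\boldsymbol v;\Theta,\phi)=(v_1\partial_x\Theta,\phi)+(v_2\partial_yY,\phi).$$

*Step 2: the horizontal part.* We replace $\phi$ by $\alpha+\beta\Theta$, integrate by parts in $x$, and use $\partial_xv_1=-\partial_yv_2$. By (3.10) and (3.13),
$$
(v_1\partial_x\Theta,\phi)=\int_\Omega\partial_yv_2\,\big(\alpha\widetilde\Theta+\tfrac12\beta\widetilde\Theta^2\big)+O(b).\tag{3.14}
$$

*Step 3: the vertical part.* Although $\partial_yY$ has size $1/h$, the symmetry of the mesh cancels its leading contribution.

If $z$ is a grid node, $\lambda_z\partial_yY$ is antisymmetric about the horizontal line through $z$. Hence $\lambda_z\partial_yY=\partial_yH_z$, where $H_z=O(1)$ is supported in the four squares around $z$. If $z$ is a centre, $\lambda_z\partial_yY$ is antisymmetric about the vertical line through $z$. Hence $\lambda_z\partial_yY=\partial_xH_z$, where $H_z=O(1)$ is supported in the square of $z$. In both cases,
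$$H_{z+(h,0)}(x+h,y)=-H_z(x,y).\tag{3.15}$$

We expand $\phi=\sum_z\phi(z)\lambda_z$ and integrate by parts. On the support of $H_z$, we then replace $\phi(z)$ by $\alpha+\beta\Theta(z)$. By (3.8), the total error is at most
$$C\sum_Qd_Q\int_Q|\nabla\boldsymbol v|\lesssim h\|\boldsymbol v\|_1\lesssim b.$$
Together with (3.14), this gives
$$
c(\boldsymbol v;\Theta,\phi)=\int_\Omega\partial_yv_2\Big(\alpha(\widetilde\Theta-p_1)+\beta\big(\tfrac12\widetilde\Theta^2-p_2\big)\Big)-\int_\Omega\partial_xv_2\,(\alpha p_3+\beta p_4)+O(b).\tag{3.16}
$$
Here $p_1=\sum H_z$ and $p_2=\sum\widetilde\Theta(z)H_z$, with sums over all grid nodes of the extended mesh. The functions $p_3$ and $p_4$ are the same sums over the centres.

By (3.15), the map $g\mapsto\sum g(z)H_z$ preserves the frequency of a wave and exchanges even and odd waves. Moreover, $A+Y$ vanishes at the centres. Therefore $p_1$, $p_3$, and $p_4$ are sums of odd waves. The function $p_2$ is a sum of odd waves and one even wave of frequency zero.

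*Step 4: averaging.* We have $\partial_xv_2=\sum_k\sum_{i=0}^2\binom2i\partial_x^iG_k\,W_k^{(2-i)}$. By Lemma 3.3(i), the primitives of $W_k^{(2-i)}p_3$ and $W_k^{(2-i)}p_4$ are $O(h\xi_k^{1-i})$. Lemma 3.3(ii) and (3.12) bound the second integral in (3.16) by
$$C\sum_kh\xi_k\delta_{k-1}^{1/2}\lesssim b.$$

In the first integral, $\partial_yv_2=\sum_k(\partial_yG_k\,w_k+\partial_x\partial_yG_k\,W_k)$. Each term containing $W_k$ contributes at most $C\xi_k^{-1}[\partial_yG_k]\lesssim b$. By Lemmas 3.3(i) and 3.4, the primitives of
$$w_k(\widetilde\Theta-p_1)-1\qquad\text{and}\qquad w_k\big(\tfrac12\widetilde\Theta^2-p_2\big)$$
are $O(\xi_k^{-1})$. These functions also contribute at most $C\xi_k^{-1}[\partial_yG_k]\lesssim b$. Since $\sum_kG_k=\chi\chi_NF$, we conclude that
$$
c(\boldsymbol v;\Theta,\phi)=-\int_\Omega\chi\chi_NF\,\partial_y\alpha+O(b).
$$
Replacing $\chi_N$ by $1$ costs $O(\delta_N^{1/2})=O(b)$ and gives $(\chi f,\alpha)$, because $\alpha\in H_0^1(\Omega)$. Replacing $\chi$ by $1$ then costs $O(b)$, by the trace estimate in the proof of Lemma 3.3. $\square$

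**Lemma 3.6.** *We have $(f,\Theta)=t\int_\Omega f+O(b)$. For normalized $\phi$,*
$$
(f,\phi)=(f,\alpha)+t(Df,\beta)+O(b),\qquad h^2(\nabla\Theta,\nabla\phi)=O(b).
$$

*Proof.* The difference $\Theta-\widetilde\Theta$ is bounded and supported on a set of area $O(h)$. The primitive of $\widetilde\Theta-t$ is $O(\xi_1^{-1})$. By (3.6) and Lemma 3.3,
$$|(f(\Theta-t),u)|\lesssim b\|u\|_{H^1}.$$
Taking $u=1$ proves the first assertion. Taking $u=\beta$, and using (3.10) and $\int_\Omega\beta=0$, proves the second.

For the third assertion, we average (3.8) over $z'\in Q$ and apply an inverse estimate. This gives
$$
h^2\int_Q\nabla\Theta\cdot\nabla\phi=\Big(\int_Q\beta\Big)\int_Q|\nabla\Theta|^2+O(h^2d_Q),
$$
and the errors sum to $O(h)$. On an inner square, $\int_Q\partial_xY=0$. Hence $\int_Q|\nabla\Theta|^2$ is the value on $Q$ of
$$e(x):=h^2(X'+A')^2+4(N+3)^2.$$
The other squares have total area $O(h)$, so
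$$h^2(\nabla\Theta,\nabla\phi)=(e,\beta)+O(h^{1/2}).$$
The function $e$ is a wave sum independent of $y$. Its principal part is a constant plus terms whose frequencies have modulus at least $\xi_1$. Since $\int_\Omega\beta=0$, Lemma 3.3 gives $(e,\beta)=O(b)$. $\square$

### 3.3. Global error estimates

We now assemble an exact solution of the discrete state equation.

**Proposition 3.7.** *Let $a>1/2$. There are $h_0,\vartheta_0>0$ with the following property. For all $h\le h_0$, $\kappa>0$, and $0<\sigma\le\vartheta_0h^2/\kappa$, some $\boldsymbol v_h\in\boldsymbol Z_h$ satisfies*
$$
\|\mathcal S_h(\boldsymbol v_h)\|_{L^\infty}\lesssim\sigma,\qquad\|\boldsymbol v_h\|_{V,h}\lesssim\sigma^{-1}h^{-a}+\kappa h^{-3}\|Df\|_0 .
$$

*Proof.* Choose $N$ with $(N+1)/(2N+1)\le a$, so that $b/h\le h^{-a}$. Set $\vartheta=\kappa\sigma/h^2\le\vartheta_0$. By Lemma 3.6,
$$
(f,\Theta)-\vartheta h^2\|\Theta\|_1^2=t\int_\Omega f+O(b+\vartheta).
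$$
The left side is continuous in $t$. If $h_0$ and $\vartheta_0$ are small, it vanishes at some $t\in[-1,1]$, and then $|t|\lesssim b+\vartheta$.

We fix this $t$, take $\boldsymbol u_0$ from Lemma 3.5, and define
$$
r(\phi)=(f,\phi)-\vartheta h^2(\nabla\Theta,\nabla\phi)-c(\boldsymbol u_0;\Theta,\phi).
$$
The choice of $t$ and skew-symmetry give $r(\Theta)=0$. Lemmas 3.5 and 3.6 give $|r(\phi)|\lesssim b+\vartheta\|Df\|_0$ for normalized $\phi$. Subtracting a multiple of $\Theta$ and rescaling, we obtain
$$
|r(\phi)|\lesssim(b+\vartheta\|Df\|_0)\,|\phi|_\Theta\qquad\forall\phi\in S_h.
$$
Let $\boldsymbol u$ be the correction from Lemma 3.2. Then $T_h=\sigma\Theta$ solves (3.3) exactly with $\boldsymbol v_h=(\boldsymbol u_0+\boldsymbol u)/\sigma$. Finally,
$$\|\boldsymbol v_h\|_{V,h}\lesssim\frac{b+\vartheta\|Df\|_0}{h\sigma}\le\sigma^{-1}h^{-a}+\kappa h^{-3}\|Df\|_0.\qquad\square$$

**Theorem 3.8 (The discrete optimal cost).** *Let $f\in C^3(\overline\Omega)$ with $\int_\Omega f\ne0$, and let $a>1/2$. There are $c,C,h_0>0$, depending only on $f$, $a$, $c_R$, and $C_R$, such that on criss-cross meshes with $h\le h_0$, and for all $\kappa,\gamma>0$ with $\varepsilon\le1$,*
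$$
\frac{c\min\{\varepsilon^{-2/7},h^{-1/4}\}}{|\log h|^2}\le\frac{j_h^*}{\gamma^{1/2}}\le C\big(h^{-a}+\varepsilon^2h^{-4-2a}+\|Df\|_0^2\,\varepsilon^2h^{-6}\big).\tag{3.17}
$$

*Proof. Upper bound.* Proposition 3.7 gives
$$j_h^*\lesssim\sigma^2+\gamma\sigma^{-2}h^{-2a}+\gamma\kappa^2h^{-6}\|Df\|_0^2.$$
We take $\sigma=\min\{\gamma^{1/4}h^{-a/2},\vartheta_0h^2/\kappa\}$ and use $\gamma\kappa^2=\gamma^{1/2}\varepsilon^2$.

*Lower bound.* We use a smoothed version of the test function in Theorem 2.2. For $\boldsymbol v_h=\operatorname{curl}\psi\in\boldsymbol Z_h$ and $T_h=\mathcal S_h(\boldsymbol v_h)$, set
$$
P=\|\boldsymbol v_h\|_{V,h},\quad\Lambda=|\log h|^{1/2},\quad\nu=\Big(\frac{\kappa+hP}{\kappa+P}\Big)^{1/2}\in[h^{1/2},1],\quad s=\nu(\kappa+P).
$$
The discrete Sobolev inequality $\|w\|_{L^\infty}\lesssim\Lambda\|w\|_1$ on $S_h$ [3, Section 4.9], together with an inverse estimate for $\boldsymbol v_h^R$, gives $\|\boldsymbol v_h\|_{L^\infty}\lesssim\Lambda P$.

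Extend $\psi$ by zero, mollify it at scale $h$ to obtain $\tilde\psi$, and put $\tilde{\boldsymbol v}=\operatorname{curl}\tilde\psi$. Treating $\boldsymbol v_h^1$ and $\boldsymbol v_h^R$ separately, we find
$$
\|\tilde{\boldsymbol v}\|_{L^\infty}\lesssim\Lambda P,\qquad\|\nabla\tilde{\boldsymbol v}\|_{L^2(\mathbb R^2)}\lesssim P,\qquad\|\boldsymbol v_h-\tilde{\boldsymbol v}\|_0\lesssim hP.
$$
As in (2.2), $\int_{\{|\tilde\psi|<2s\}}|\tilde{\boldsymbol v}|^2\lesssim sP$. On $\partial\Omega$ we have $|\tilde\psi|\le Ch\Lambda P<s$ for small $h$.

Let $g:\mathbb R\to[0,1]$ be smooth, with $g=0$ on $[-1,1]$ and $g=1$ outside $[-2,2]$. With $\eta$ as in Theorem 2.2, the function $\phi=\eta+(1-\eta)g(\tilde\psi/s)$ belongs to $C_c^\infty(\Omega)$. The preceding bounds imply
$$
\|\tilde{\boldsymbol v}\cdot\nabla\phi\|_0\lesssim\nu^{1/2}(\kappa+P),\qquad\|\nabla\phi\|_{L^\infty}\lesssim\Lambda\nu^{-1},\qquad|\phi|_2\lesssim\Lambda\nu^{-3/2}.
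$$
For small $h$, the interpolant $\phi_h=I_h\phi$ satisfies $|(f,\phi_h)|\gtrsim1$ and $\|\phi_h-\phi\|_1\lesssim h|\phi|_2$. Equation (3.3) gives
$$
(f,\phi_h)=-\kappa(DT_h,\Delta\phi)+\kappa\big(\nabla T_h,\nabla(\phi_h-\phi)\big)-(DT_h,\boldsymbol v_h\cdot\nabla\phi_h).
$$
We use $\|T_h\|_1\lesssim h^{-1}\|DT_h\|_0$ and split
$$\boldsymbol v_h\cdot\nabla\phi_h=\tilde{\boldsymbol v}\cdot\nabla\phi+(\boldsymbol v_h-\tilde{\boldsymbol v})\cdot\nabla\phi+\boldsymbol v_h\cdot\nabla(\phi_h-\phi).$$
This yields
$$
1\lesssim\|DT_h\|_0\big(\nu^{1/2}(\kappa+P)+\Lambda^2(\kappa+hP)\nu^{-3/2}\big)\lesssim|\log h|\,\|DT_h\|_0\,(\kappa+hP)^{1/4}(\kappa+P)^{3/4}.
$$
If $hP\le\kappa$, this is (2.3) up to the logarithm, and the proof of Corollary 2.3 applies. If $hP>\kappa$, then
$$|\log h|^2\|DT_h\|_0^2+\gamma P^2\gtrsim h^{-1/2}P^{-2}+\gamma P^2\ge\gamma^{1/2}h^{-1/4}.\qquad\square$$

On a fixed mesh, $j_h^*$ therefore has exact order $\gamma^{1/2}$, however small $\kappa$ is.

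To compare solutions, we use the norm defined by the cost,
$$\|(T,\boldsymbol v)\|_\gamma^2:=\|DT\|_0^2+\gamma\|\boldsymbol v\|_{V,h}^2,$$
and we set
$$
\mathcal R:=\varepsilon^{2/7}h^{-a}+\varepsilon^{16/7}\big(h^{-4-2a}+\|Df\|_0^2h^{-6}\big).
$$

**Theorem 3.9 (Lower bound for the error).** *Under the assumptions of Theorem 3.8, $j_h^*\le C\mathcal R\,j^*$. Let $\overline{\boldsymbol v}_h$ be any global minimizer of (3.4), with discrete state $\overline T_h$. For every $\boldsymbol v\in\boldsymbol Z$, and in particular for every local minimizer of (1.1),*
$$
\frac{\|(S(\boldsymbol v)-\overline T_h,\ \boldsymbol v-\overline{\boldsymbol v}_h)\|_\gamma}{\|(S(\boldsymbol v),\boldsymbol v)\|_\gamma}\ge1-C\mathcal R^{1/2}.\tag{3.18}
$$
*If $\mathcal R$ is sufficiently small, the true state of the computed control satisfies*
$$
\|D\overline T_h\|_0^2\le C\mathcal R\,\|DS(\overline{\boldsymbol v}_h)\|_0^2.\tag{3.19}
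$$

*Proof.* By (3.17),
$$\|(\overline T_h,\overline{\boldsymbol v}_h)\|_\gamma^2=2j_h^*\lesssim\mathcal R\gamma^{1/2}\varepsilon^{-2/7}.$$
By Corollary 2.3, $\|(S(\boldsymbol v),\boldsymbol v)\|_\gamma^2\ge2j^*\gtrsim\gamma^{1/2}\varepsilon^{-2/7}$. These bounds prove the first assertion, and the triangle inequality gives (3.18).

Corollary 2.3 and (3.5) also give
$$
\|DS(\overline{\boldsymbol v}_h)\|_0^2\ge c\gamma^{1/2}\varepsilon^{-2/7}-Cj_h^*\ge(c-C\mathcal R)\gamma^{1/2}\varepsilon^{-2/7},
$$
which proves (3.19). $\square$

**Corollary 3.10 (Necessary mesh condition).** *Let $e_0<1$ and $\varepsilon\le1$. Suppose that the relative error in (3.18) is at most $e_0$ for some $\boldsymbol v\in\boldsymbol Z$ and some global discrete minimizer. If $h\le h_0$, then $h\le C\varepsilon^{8/21}$. If $f$ is constant, the exponent may be replaced by any $\theta<16/35$. Here $C$ depends on $e_0$, and in the second case $C$ and $h_0$ also depend on $\theta$.*

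*Proof.* By (3.18), $\mathcal R\gtrsim1$, so one of its three terms is bounded below. Accordingly, $h$ is at most a constant times
$$\varepsilon^{2/(7a)},\qquad\varepsilon^{8/(14+7a)},\qquad\text{or}\qquad\varepsilon^{8/21}.$$
For $1/2<a\le2/3$, these exponents are in nonincreasing order. This proves the first claim. For constant $f$, the third case does not occur, and $8/(14+7a)\to16/35$ as $a\to1/2$. $\square$

**Corollary 3.11 (Negative temperatures).** *Suppose also that $f>0$ in $\Omega$, and fix $h\le h_0$. For any choice of global discrete minimizers,*
$$
\frac{\int_\Omega f\max\{-\overline T_h,0\}}{\int_\Omega f\max\{\overline T_h,0\}}\longrightarrow1\qquad\text{as }\varepsilon\to0 .
$$

*Proof.* On the fixed space $S_h$, the norms $\|T\|_1$, $\|DT\|_0$, and $\int_\Omega f|T|$ are equivalent. Testing (3.3) with $\overline T_h\neq0$ and using (3.17), we obtain, with constants depending on $h$,
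$$
0<(f,\overline T_h)=\kappa\|\overline T_h\|_1^2\le C_h\kappa\|D\overline T_h\|_0\int_\Omega f|\overline T_h|\le C_h\varepsilon\int_\Omega f|\overline T_h|.\qquad\square
$$

For such a source, the true state of every flow is nonnegative, as one sees by testing (2.1) with its negative part.

## 4. Examples

**Example 4.1.** Let $f=1$ and $\gamma=1$, and refine the mesh so that $h$ is comparable to $\kappa^\theta$, with $0<\theta<16/35$. For $a$ close to $1/2$, we have $\mathcal R\to0$ as $\kappa\to0$. Thus $j_h^*/j^*\to0$, although the mesh size tends to zero at an algebraic rate.

**Example 4.2.** Both sources in the cooling experiments of [12] satisfy the assumptions of Theorem 3.8. This is clear for $2\pi^2\sin(\pi x)\sin(\pi y)$, to which Corollary 3.11 also applies. For the source–sink pair
$$
f=75e^{-((9x-2)^2+(9y-2)^2)/4}-75e^{-((9x-4)^2+(9y-7)^2)/4},
$$
put $I(s)=\int_0^1e^{-(9x-s)^2/4}dx$. Then $I(7)=I(2)<I(4)$, so $\int_\Omega f=75\,I(2)\big(I(2)-I(4)\big)<0$. Those experiments have $\varepsilon>0.02$ and $h\le1/32$. Our asymptotic results give no reason to doubt them.

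**Example 4.3.** Stabilization does not by itself remove the gap. Suppose that, on a fixed mesh and for one fixed control, the matrix and load vector of a stabilized state equation converge as $\kappa\to0$, with an invertible limit matrix. This holds, for instance, for any nonzero control when $\kappa$ is replaced by $\kappa+h\|\boldsymbol v_h\|_{L^\infty}$. For fixed $\gamma$, that control keeps the discrete optimal cost bounded. By Corollary 2.3, the ratio of the discrete to the true optimal cost again tends to zero whenever $\int_\Omega f\ne0$.

## Conclusion

Exact incompressibility makes every discrete control a physical flow, but it does not make the discrete temperature respect the streamlines of that flow. On criss-cross meshes of the square, with a smooth source of nonzero mean, the optimizer uses this freedom to reach costs far below the true minimum. Global discrete minimizers can be accurate only if the mesh size is bounded by a power of $\gamma^{1/4}\kappa$. The optimal power remains undetermined, as does the growth exponent of $\gamma^{-1/2}j_h^*$ in the limit $\varepsilon\to0$, which we have placed between $1/4$ and $1/2$. We have not treated general meshes or three dimensions.

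## References

[1] A. Arakawa, *Computational design for long-term numerical integration of the equations of fluid motion: Two-dimensional incompressible flow. Part I*, J. Comput. Phys., 1 (1966), pp. 119–143.

[2] P. Blöss Braga and G. Fantuzzi, *Optimizing bounds for energy-constrained optimal cooling problems in two dimensions*, arXiv:2608.14334, 2026.

[3] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.

[4] A. Díaz and O. Sigmund, *Checkerboard patterns in layout optimization*, Struct. Optim., 10 (1995), pp. 40–45.

[5] A. Fannjiang and G. Papanicolaou, *Convection enhanced diffusion for periodic flows*, SIAM J. Appl. Math., 54 (1994), pp. 333–408.

[6] C. He, W. Hu, and L. Mu, *Optimal control of convection-cooling and numerical implementation*, Comput. Math. Appl., 92 (2021), pp. 48–61.

[7] G. Iyer, A. Novikov, L. Ryzhik, and A. Zlatoš, *Exit times of diffusions with incompressible drift*, SIAM J. Math. Anal., 42 (2010), pp. 2484–2498.

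[8] X. Li and H. Rui, *A low-order divergence-free H(div)-conforming finite element method for Stokes flows*, IMA J. Numer. Anal., 42 (2022), pp. 3711–3734.

[9] J.-L. Thiffeault, C. R. Doering, and J. D. Gibbon, *A bound on mixing efficiency for the advection–diffusion equation*, J. Fluid Mech., 521 (2004), pp. 105–114.

[10] I. Tobasco, *Optimal cooling of an internally heated disc*, Philos. Trans. Roy. Soc. A, 380 (2022), 20210040.

[11] I. Tobasco and C. R. Doering, *Optimal wall-to-wall transport by incompressible flows*, Phys. Rev. Lett., 118 (2017), 264502.

[12] T. Wang and Z. Zhou, *A divergence-free finite element discretization of a convection-cooling optimal control problem*, arXiv:2611.22616, 2026.
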